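# Limits of Local Independence Tests for Feature Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive structure learners declare two sets of variables independent when no $q$ variables show mutual information above a threshold $\delta$ across the split. We ask when this is sound if the target is only assumed to be a feature tree (an AND/OR tree) of size $s$. For all $q\ge2$ and $L\ge1$, we construct a tree of size at most $q^{9\log_2(4L)}$, with single-variable features and no hidden variables, in which one nearly unbiased variable is a function of the others but shares at most $q^{-L}$ bits with any $q$ of them. Thus an inverse-polynomial threshold requires sets of size $s^{\Omega(1)}$, and polylogarithmic sets require $\delta\le 2^{-s^{\Omega(1/\log\log s)}}$. For trees with single-variable features we also prove a converse: sets of size $1+2\log_2 s$ detect every dependence, and a threshold of $2^{-O(s^2)}$ is sound.

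## 1 Introduction

Feature trees are probabilistic models built by alternately conditioning on a feature and splitting the variables into independent groups. Gogate, Webb and Domingos [10] introduced them in order to learn Markov networks that are tractable despite high treewidth. Their learner, LEM, must decide when two large groups of variables are nearly independent. Following Chechetka and Guestrin [4], it examines only small subsets. Later learners, such as that of Gens and Domingos [9], also split variables using local tests.

The justification in [10] is a local-to-global lemma: small mutual information on small subsets implies small mutual information overall, with a loss linear in the number of variables. The lemma assumes *coverability*, meaning that every variable lies in a small set that is nearly independent of everything else. This is much stronger than having a small feature tree. One would like to assume only that the target belongs to the model class.

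There is reason to hope that this is possible. The only earlier obstruction we know of is parity, which hides a dependence from sets of size $q$ but needs a tree of size about $2^q$. Chen and Moitra [5] showed that a mixture of $s$ subcubes is determined by its marginals on $O(\log s)$ variables. Stronger examples are known for mixtures of product distributions [5] and for the simple sources of Bogdanov et al. [3], but these use hidden randomness. In a feature tree, every branch taken can be read from the sample. One might therefore expect sets of size $O(\log s)$ and a threshold of $1/\mathrm{poly}(s)$ to suffice.

We show that they do not. Dependence can be hidden from sets of size $q$, down to a small threshold $\delta$, in a tree of size $q^{O(\log\log(1/\delta))}$. The dependence on $q$ is polynomial, where parity's is exponential. On independent copies of this example, LEM loses almost a bit on all but a few copies, even with exact mutual informations. We also prove a local-to-global lemma without coverability for all trees with single-variable features. It uses logarithmic sets, and its loss is exponential in $s^2$.

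The construction cancels marginals level by level, as in Thaler's dual proof [12] of Beigel's lower bound for ODD-MAX-BIT [1]. Each level uses a mixture of i.i.d. bits, a device also used in [3]. Those works do not require the distributions to be small feature trees, and our converse shows that exact cancellation is impossible for such trees. Our new step records each level's mixture component in the location of the next level's nonzero block. This exposes every random choice while preserving the cancellation up to an exponentially small remainder.

## 2 Background: Feature Trees and Local Tests

Variables are binary and logarithms are base 2. For a signed measure $\mu$ on assignments to $V$, let $\|\mu\|=\sum_x|\mu(x)|$, and let $\mu_X$ be its marginal on $X\subseteq V$. For real $t\ge0$, put
$$\|\mu\|_t=\max_{|X|\le t}\|\mu_X\|.$$
We write $\mu\equiv_q\nu$ if $\|\mu-\nu\|_q=0$. Equivalently, the moments $\sum_x\mu(x)\prod_{i\in X}x_i$ agree with those of $\nu$ for all $|X|\le q$.

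DEFINITION 1. An **atomic feature tree** over $V$, or simply a **tree**, is one of the following:

- the empty tree, if $V=\emptyset$;
- a *test*, which sets a variable $z$ to $i\in\{0,1\}$ with probability $p_i$ and draws the other variables from a tree $P^i$ over $V\setminus\{z\}$;
- the *product* of two trees over nonempty sets that partition $V$.

The **size** of a tree is its number of tests. We use the same letter for a tree and its distribution.

Size is at least $|V|$, and a product distribution has a tree of size $|V|$. These are weighted AND/OR trees [7], closely related to cutset networks [11]. In the language of [10], tests are F-nodes with features of length one and products occur at A-nodes. Moving the probabilities to the leaves and putting a test at the root gives the format of [10] at a constant-factor cost. Conversely, completing branches that stop early costs a factor $O(|V|)$. Our lower bounds remain valid if longer features are allowed.

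DEFINITION 2. For a cut $V=A\sqcup B$, let
$$J_q(A,B)=\max_{|X|\le q}I(X\cap A;\,X\cap B).$$
The pair $(q,\delta)$ is **sound for size $s$** if $J_q(A,B)\le\delta$ implies $I(A;B)<1/2$ for every tree of size at most $s$ and every cut.

Lemma 1 of [10] states that $I(A;B)\le|V|(2\epsilon+J_q(A,B))$, provided that $V$ is covered by sets $C$ with $|C|\le q$ and $I(C;V\setminus C)\le\epsilon$. It supports the subroutine LMIP, which starts with the partition into singletons. Whenever a set $X$ with $2\le|X|\le q$ has mutual information above $\delta$ across each of its bipartitions, LMIP merges the parts that meet $X$. LEM selects a conjunction $F$ of at most $k$ literals, runs LMIP conditioned on each value of $F$, and models the resulting parts independently.

EXAMPLE 1. The uniform distribution on even-weight strings of length $q+1$ has a tree of size $2^{q+1}-1$. Every nontrivial cut has $J_q=0$ and $I(A;B)=1$. So soundness requires $q>\log s-1$, even when $\delta=0$.

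## 3 Hiding Dependence in a Small Tree

Fix integers $q\ge2$ and $L\ge1$. We first cancel the marginals of a single block of variables, then chain $L$ such cancellations, and finally represent the result as a tree.

A *block* consists of $m=4q^3$ ordered variables. For $0\le r\le q$, let $\theta_r=(1-\cos(r\pi/q))/2$. Let $D_0$ be uniform on the strings of weight one. For $r\ge1$, let $D_r$ be the law of $m$ independent Bernoulli$(\theta_r)$ bits conditioned on not all being zero. Under every $D_r$, including $D_0$, given the position of the first 1, the later bits are independent Bernoulli$(\theta_r)$.

LEMMA 1. *Let $\mathbf 0$ be the point mass at the zero string. There are nonzero reals $c_0,\dots,c_q$ such that*
$$\mathbf 0\equiv_q\sum_{r=0}^q c_rD_r,\qquad c_0>0,\qquad \sum_{r=1}^q|c_r|\le\frac1q.$$

*Proof.* Lagrange interpolation gives $f'(0)=\sum_{r=0}^q\lambda_rf(\theta_r)$ for all polynomials $f$ of degree at most $q$, where
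$$\lambda_0=-\sum_{i=1}^q\frac1{\theta_i},\qquad \lambda_r=\frac1{\theta_r}\prod_{i\notin\{0,r\}}\frac{\theta_i}{\theta_i-\theta_r}\quad(r\ge1).$$
The sign of $\lambda_r$ is $(-1)^{r-1}$. Take $f(\theta)=T_q(1-2\theta)$, where $T_q$ is the Chebyshev polynomial. Then $f(\theta_r)=(-1)^r$ and $f'(0)=-2q^2$, so $\sum_r|\lambda_r|=2q^2$.

Let $\gamma_r=1-(1-\theta_r)^m\in(0,1]$ for $r\geq1$, and set
$$\nu=D_0-\frac1m\sum_{r=1}^q\lambda_r\gamma_rD_r.$$
For $1\le j\le q$, each moment of $\nu$ on $j$ variables equals
$$\frac1m\Big(\mathbb 1[j=1]-\sum_{r=1}^q\lambda_r\theta_r^j\Big)=0.$$
The total mass $Z$ of $\nu$ is at least $1-2q^2/m=1-1/(2q)$. Hence $\mathbf 0\equiv_q\nu/Z$. Take $c_0=1/Z$ and $c_r=-\lambda_r\gamma_r/(mZ)$. Then $\sum_{r\ge1}|c_r|\le1/(2q-1)\le1/q$. ∎

### 3.1 The Distribution

We use $L$ *levels*. Each contains $2q$ blocks, indexed by the *addresses* $(r,\sigma)\in\{1,\dots,q\}\times\{+,-\}$, and so has $N=8q^4$ variables. We write $x$ for an assignment to all levels and $x^{(i)}$ for its restriction to level $i$.

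A word $w=r_1\cdots r_\ell$ with $0\le\ell\le L$ is *open* if all its letters lie in $\{1,\dots,q\}$. It is *closed* if it is an open word followed by the letter 0. Put $c_w=\prod_i c_{r_i}$. A nonempty open word has address $(r_\ell,\operatorname{sign}c_w)$, and the empty word has address $(1,+)$.

Let $M_\emptyset$ be the point mass at $x=0$. If $w$ is open of length $\ell<L$ and $0\le r\le q$, obtain $M_{wr}$ from $M_w$ by filling one block of level $\ell+1$ with an independent sample from $D_r$. The block filled is the one at the address of $w$. Define
$$\mu=M_\emptyset-\sum_{w\text{ closed}}c_wM_w.$$
The distribution $P$ draws $x$ with probability $|\mu(x)|/\|\mu\|$ and sets one further binary variable to $y=\operatorname{sign}\mu(x)$.

LEMMA 2. *The terms defining $\mu$ have disjoint supports. Under $P$, every set $X$ of at most $q$ variables other than $y$ satisfies $H(y\mid X)\ge1-q^{-L}$.*

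*Proof.* Let $w$ be closed of length $\ell$. In a sample from $M_w$, the nonzero levels are exactly $1,\dots,\ell$. For $i<\ell$, the address of the nonzero block in level $i+1$ reveals $r_i$. So the sample is nonzero and determines $w$. This proves disjointness, and hence $\|\mu\|\ge1$.

Taking a product with a fixed distribution on other variables preserves $\equiv_q$. Lemma 1 therefore gives $M_w\equiv_q\sum_{r=0}^qc_rM_{wr}$ for each open $w$ of length less than $L$. Expanding $M_\emptyset$ repeatedly, we obtain
$$\mu\equiv_q\sum_{w\text{ open},\ |w|=L}c_wM_w,\qquad\text{so}\qquad\|\mu\|_q\le\Big(\sum_{r=1}^q|c_r|\Big)^L\le q^{-L}.$$

Let $\beta=P(y=+\mid x_X)-P(y=-\mid x_X)$. Then $\mathbb E|\beta|=\|\mu_X\|/\|\mu\|\le q^{-L}$. By concavity, a bit with probabilities $(1\pm\beta)/2$ has entropy at least $1-|\beta|$. Taking expectations completes the proof. ∎

Listing the words would give a tree of exponential size. However, consecutive levels interact only through the positions of their first ones. We can therefore cut the chain in the middle, as in recursive conditioning [6].

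LEMMA 3. *$P$ has a tree of size at most $q^{9\log(4L)}$.*

*Proof.* Order each level block by block. The *marker* $u_i$ is the position of the first 1 in level $i$, or $\bot$ if there is none. Add empty levels $0$ and $L+1$, with markers $\bot$. For $u\ne\bot$, let $(r(u),\sigma(u))$ be the address of the block containing $u$. Let $d_r(u)$ be the probability that a sample from $D_r$ in that block has its first 1 at $u$. Put $r(\bot)=0$.

For $1\le i\le L$, define a product distribution $K_i(\cdot\mid u,u')$ on level $i$ as follows. If $u=\bot$, all variables are zero. Otherwise variable $u$ is 1, the later variables of its block are independent Bernoulli$(\theta_{r(u')})$, and all others are zero. Let $K_0=1$.

Fix the value of $y$. For $1\le i\le L$, put
$$\psi_i(u,u')=\begin{cases}\mathbb 1[u'=\bot]&u=\bot,\\ c_0\,d_0(u)\,\mathbb 1[y=-\sigma(u)]&u\ne\bot,\ u'=\bot,\\ |c_{r(u')}|\,d_{r(u')}(u)\,\mathbb 1[\sigma(u')=\sigma(u)\operatorname{sign}c_{r(u')}]&u,u'\ne\bot.\end{cases}$$
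Let $\psi_0(u_0,u_1)$ be 1 if $u_1$ lies in block $(1,+)$, or if $u_1=\bot$ and $y=+$. Otherwise let it be 0. Then
$$\|\mu\|\,P(x,y)=\prod_{i=0}^L\psi_i(u_i,u_{i+1})\,K_i(x^{(i)}\mid u_i,u_{i+1}).\tag{1}$$
Indeed, the indicators require the markers to spell the empty word or a closed word $w$, and $y$ to be the sign of the corresponding term of $\mu$. The other factors then multiply to $|c_w|M_w(x)$.

Now fix $0\le i<j\le L+1$ and values for $u_i$ and $u_j$. Let $W_{ij}$ consist of the variables of level $i$ after $u_i$ (none if $u_i=\bot$), together with levels $i+1,\dots,j-1$. The factors of (1) with indices $i,\dots,j-1$ multiply to a function $f_{ij}$ of $W_{ij}$. We claim that if $j-i\le2^d$, then $f_{ij}$ is a nonnegative multiple of a tree of size at most $n_d$, where
$$n_0=N,\qquad n_d=N+2(N+1)n_{d-1}.$$

If $j=i+1$, then $f_{ij}$ is a multiple of a product distribution on at most $N$ variables. Otherwise let $h=\lfloor(i+j)/2\rfloor$, and test the variables of level $h$ in order until a 1 appears. This takes $N$ tests and has $N+1$ exits, one for each value of $u_h$. At each exit, the untested variables are $W_{ih}\sqcup W_{hj}$, and $f_{ij}=f_{ih}f_{hj}$. Attach the product of the two trees supplied by induction. Give each branch of the $N$ tests a probability proportional to its total mass, choosing arbitrarily if both masses vanish. This proves the claim.

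The recurrence gives $n_d+1\le(N+1)(2N+2)^d$. Take $d=\lfloor\log L\rfloor+1$, test $y$ at the root, and apply the claim to $f_{0,L+1}$ on both branches. The size is at most
$$2n_d+1\le(2N+2)^{d+1}\le(16q^4+2)^{\log(4L)}\le q^{9\log(4L)}.\qquad∎$$

### 3.2 Lower Bounds

THEOREM 1 (**Hidden dependence**). *For all integers $q\ge2$ and $L\ge1$, there is an atomic feature tree of size at most $q^{9\log(4L)}$, over a set $V$ of $8q^4L+1$ variables, in which one variable $y$ is a function of the others and*
$$I(y;V\setminus\{y\})\ge1-q^{-L},\qquad I(y;X)\le q^{-L}\quad\text{for all }X\subseteq V\setminus\{y\}\text{ with }|X|\le q.$$

*Proof.* Lemma 3 bounds the size. Lemma 2 gives $I(y;X)\le1-H(y\mid X)\le q^{-L}$. With $X=\emptyset$, it gives $I(y;V\setminus\{y\})=H(y)\ge1-q^{-L}$. ∎

COROLLARY 1. *If $q\ge2$, $s\ge q^{18}$, and $(q,\delta)$ is sound for size $s$, then*
$$\log\frac1\delta>\frac{\log q}{8}\,s^{1/(9\log q)}.\tag{2}$$
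*Consequently, for large $s$, every sound pair with $q\geq 2$ satisfies the following.*

1. *If $q\le(\log s)^{O(1)}$, then $\delta\le2^{-s^{\Omega(1/\log\log s)}}$.*
2. *If $\delta\ge s^{-C}$ with $C\ge2$, then $q\ge s^{\Omega(1/\log C)}$.*
3. *In all cases, $\max\{q,\log(1/\delta)\}\ge2^{\Omega(\sqrt{\log s})}$.*

*Proof.* Let $L=\lfloor s^{1/(9\log q)}/4\rfloor$. Then $L\ge1$, so $L\ge s^{1/(9\log q)}/8$. The tree of Theorem 1 has size at most $(4L)^{9\log q}\le s$. The cut separating $y$ carries at least half a bit and has $J_q\le q^{-L}$. Soundness forces $\delta<q^{-L}$, which gives (2) and item 1.

For item 2, let $\rho=\log s/\log q$. Either $\rho<18$, or (2) gives $2^{\rho/9}<8C\rho$. In both cases $\rho=O(\log C)$. For item 3, either $\log q>\sqrt{\log s}/3$, or (2) applies and gives $\log(1/\delta)>2^{\sqrt{\log s}/3}/8$. ∎

Conditioning on a short feature before testing, as LEM does, does not remove the difficulty.

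COROLLARY 2. *Let $P^*$ be the product of $g>k$ copies of the tree in Theorem 1. Run LEM on $P^*$ with exact mutual informations, features of length at most $k$, set size $q$, and threshold $\delta\ge q^{-L}$. For any choice of root feature and weights, its output $\widehat P$ satisfies*
$$\mathrm{KL}(P^*\,\|\,\widehat P)\ge(g-k)(1-q^{-L}).$$

*Proof.* At least $g-k$ copies share no variable with the root feature $F$. Let $Y$ be the set of their $y$ variables, and condition on a value of $F$ with positive probability. Each of these copies keeps its law and remains independent of all other variables. So for $y\in Y$, every set $X\ni y$ of size at most $q$ has $I(y;X\setminus\{y\})\le\delta$. LMIP therefore leaves each $y\in Y$ as a singleton.

Given $F$, the model $\widehat P$ thus factors over the individual members of $Y$ and the set $V\setminus Y$. The divergence to any such product is at least
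$$\sum_{y\in Y}H(y)+H(V\setminus Y)-H(V)=\sum_{y\in Y}H(y)\ge(g-k)(1-q^{-L}),$$
where entropies are taken in the conditioned distribution. Average over $F$ and apply the chain rule for divergence. ∎

## 4 Guarantees Without Coverability

We now show that the local signal in Theorem 1 cannot be made to vanish once $q\ge1+2\log s$. This section applies to atomic feature trees only.

LEMMA 4. *If $P$ is a tree of size $s$ and $P(z=i)>0$, then the law of $V\setminus\{z\}$ given $z=i$ has a tree of size at most $s$.*

*Proof.* Use induction on the tree. At a product, condition the factor containing $z$, and drop it if it becomes empty. At a test of $z$, keep branch $i$. At any other test, condition both branches and update their probabilities by Bayes' rule. A branch on which $z=i$ is impossible gets probability zero, and we condition it on $z=1-i$ instead. ∎

For a cut $(A,B)$, write $\mathrm{dep}_t(P)=\|P-P_A\otimes P_B\|_t$. For any distributions $R$ on $A$ and $S$ on $B$, the triangle inequality gives
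$$\mathrm{dep}_t(P)\le3\|P-R\otimes S\|_t.\tag{3}$$

We prove a statement about independence and a statement about equality together. As in the rank argument for decision trees [2, 8], an extra variable is spent only on the smaller branch of a test. The additional difficulty is that marginals of trees need not be small trees. We therefore construct approximate factors explicitly and charge their error to the tests we delete.

LEMMA 5. *Let $V$ be nonempty.*

*(a) Let $P$ be a tree of size $s$ over $V=A\sqcup B$, and let $t\ge1+2\log s$. There are trees $R$ over $A$ and $S$ over $B$, of total size $\bar s\le s$, such that*
$$\|P-R\otimes S\|\le\big(4^{s^2-\bar s^2}-1\big)\,\mathrm{dep}_t(P).$$

*(b) If $P$ and $Q$ are trees over $V$ of sizes $a$ and $b$, and $t\ge1+\log(ab)$, then*
$$\|P-Q\|\le4^{2ab}\,\|P-Q\|_t.$$

*Proof.* We use induction on $|V|$, proving (a) before (b) at each step. Part (a) is trivial if $A$ or $B$ is empty, and (b) is trivial if $|V|=1$. We exclude these cases.

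**Part (a).** Let $\Delta=\mathrm{dep}_t(P)$. When we apply (a) to a subtree of size $s_i$, we write $\bar s_i$ for the total size obtained, and $d_i=s_i^2-\bar s_i^2$.

*Suppose $P=P_1\otimes P_2$.* Each factor has $\mathrm{dep}_t\le\Delta$ for the induced cut. Apply (a) to both, and multiply the resulting trees on each side of the cut. The error is at most
$$(4^{d_1}-1)\Delta+(4^{d_2}-1)\Delta\le(4^{d_1+d_2}-1)\Delta.$$
Since $s=s_1+s_2$ and $\bar s=\bar s_1+\bar s_2$, we have $d_1+d_2\le s^2-\bar s^2$, as required.

*Suppose $P$ tests $z$.* By symmetry, assume that $z\in B$ and that the branch sizes satisfy $s_1\le s_0$. Put $B'=B\setminus\{z\}$ and
$$\nu^i=p_i(P^i-P_A\otimes P^i_{B'}),\qquad\kappa^i=p_i(P^i-P^i_A\otimes P^i_{B'}).$$
The measure $\nu^i$ is the slice $z=i$ of $P-P_A\otimes P_B$. Therefore
$$\|\nu^i\|_{t-1}\le\Delta,\qquad\|\nu^0+\nu^1\|_t\le\Delta,\qquad p_i\|P^i_A-P_A\|_{t-1}\le\Delta.\tag{4}$$
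Also $\nu^i-\kappa^i=p_i(P^i_A-P_A)\otimes P^i_{B'}$, so
$$\|(\nu^i-\kappa^i)_X\|\le\Delta\quad\text{whenever }|X\cap A|\le t-1.\tag{5}$$

By (4) and (5), $\|\kappa^1\|_{t-1}\le2\Delta$. Since $s_1\le s/2$, we may apply (a) to $P^1$ with parameter $t-1$. This gives trees $R^1,S^1$ with
$$e_1:=p_1\|P^1-R^1\otimes S^1\|\le2\cdot4^{d_1}\Delta.$$
By (3), applied to all the variables, $\|\kappa^1\|\le3e_1$.

Next let $X\subseteq A\cup B'$ have size at most $t$. If $X\subseteq A$, then $\kappa^0_X=0$. Otherwise (5) applies, and the identity
$$\kappa^0=(\nu^0+\nu^1)-(\nu^0-\kappa^0)-(\nu^1-\kappa^1)-\kappa^1$$
gives $\|\kappa^0_X\|\le3\Delta+3e_1\le9\cdot4^{d_1}\Delta$. Apply (a) to $P^0$ with parameter $t$. Writing $d=d_0+d_1$, we obtain $R^0,S^0$ with
$$e_0:=p_0\|P^0-R^0\otimes S^0\|\le9\cdot4^d\Delta.$$

It remains to replace $R^0$ and $R^1$ by a single tree. Let $a_0,a_1\ge1$ be their sizes. Choose $j$ with $p_j\ge p_{1-j}$, and put $p=p_{1-j}$. By (4), $p_i\|R^i-P_A\|_{t-1}\le e_i+\Delta$. Hence
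$$p\|R^0-R^1\|_{t-1}\le e_0+e_1+2\Delta\le13\cdot4^d\Delta.$$
Since $a_0a_1\le s^2/4$ and $|A|<|V|$, part (b) applies to $R^0,R^1$ with parameter $t-1$. Let $R=R^j$, and let $S$ test $z$ with probabilities $p_i$ and branches $S^i$. Then
$$\|P-R\otimes S\|\le e_0+e_1+p\|R^0-R^1\|\le24\cdot4^{d+2a_0a_1}\Delta.\tag{6}$$

Put $v=\bar s_0+\bar s_1+1$, so that $\bar s=v-a_{1-j}$ and $\bar s\ge a_j+1$. We have
$$s^2-v^2=\sum_i(s_i-\bar s_i)(s+v)\ge d,\qquad v^2-\bar s^2=a_{1-j}(2\bar s+a_{1-j})\ge2a_0a_1+3.$$
Thus $4^{s^2-\bar s^2}-1\ge63\cdot4^{d+2a_0a_1}$, and (6) proves (a).

**Part (b).** Assume $a\le b$, and let $\Delta=\|P-Q\|_t$.

*Suppose $Q=Q_1\otimes Q_2$, over a cut $(A,B)$.* By (3), $\mathrm{dep}_t(P)\le3\Delta$. Since $t\ge1+2\log a$, part (a) applies to $P$. It gives $R,S$ of total size $\bar a\le a$ with $\|P-R\otimes S\|\le3(4^d-1)\Delta$, where $d=a^2-\bar a^2$. Each of
$$\|P-R\otimes S\|,\qquad\|R-Q_1\|_t,\qquad\|S-Q_2\|_t$$
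is therefore at most $3\cdot4^d\Delta$. For each of the pairs $(R,Q_1)$ and $(S,Q_2)$, the product of the sizes is at most $\bar ab-1$. Applying (b) to both pairs gives
$$\|P-Q\|\le9\cdot4^{d+2\bar ab-2}\Delta\le4^{2ab}\Delta,$$
because $d=(a-\bar a)(a+\bar a)\le2b(a-\bar a)$.

*Suppose $Q$ tests $z$, with branch sizes $b_1\le b_0$.* By Lemma 4, the slice $z=i$ of $P-Q$ has the form $\mu^i=\alpha_iP^i-\beta_iQ^i$, where $\alpha_i,\beta_i\ge0$ and $P^i$ is a tree of size at most $a$. If $\alpha_i=0$, any product distribution serves as $P^i$.

For any $t'\ge0$, the empty marginal gives $|\alpha_i-\beta_i|\le\|\mu^i\|_{t'}$. Writing $\mu^i=\alpha_i(P^i-Q^i)+(\alpha_i-\beta_i)Q^i$, we get $\alpha_i\|P^i-Q^i\|_{t'}\le2\|\mu^i\|_{t'}$. The induction hypothesis then yields
$$\|\mu^i\|\le3\cdot4^{2ab_i}\|\mu^i\|_{t'}\quad\text{if }t'\ge1+\log(ab_i).\tag{7}$$
Since $b_1\le b/2$ and $\|\mu^1\|_{t-1}\le\Delta$, (7) gives $\|\mu^1\|\le3\cdot4^{2ab_1}\Delta$. Since $\|\mu^0+\mu^1\|_t\le\Delta$, it follows that $\|\mu^0\|_t\le4\cdot4^{2ab_1}\Delta$. Applying (7) to $\mu^0$, and using $b_0+b_1=b-1$, we conclude that
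$$\|P-Q\|=\|\mu^0\|+\|\mu^1\|\le15\cdot4^{2a(b-1)}\Delta\le4^{2ab}\Delta.\qquad∎$$

THEOREM 2 (**Local-to-global bound**). *For every atomic feature tree of size at most $s$, every cut $(A,B)$, and every integer $q\ge\lfloor1+2\log s\rfloor$,*
$$I(A;B)\le2(|V|+2)\,2^{s^2}\,J_q(A,B)^{1/4}.$$
*In particular, $(q,\delta)$ is sound for size $s$ for some $\delta=2^{-O(s^2)}$.*

*Proof.* Pinsker's inequality gives $\mathrm{dep}_q(P)\le\sqrt{2J_q}$. Let $\tau=\frac12\|P-P_A\otimes P_B\|\le1$. By Lemma 5(a) and (3),
$$\tau\le\tfrac32\,4^{s^2}\sqrt{2J_q}.$$
Fano's inequality, applied to an optimal coupling, shows that two distributions on $\{0,1\}^V$ at total variation distance $\tau$ differ in entropy by at most $\tau|V|+H_2(\tau)$. The binary entropy satisfies $H_2(\tau)\le2\sqrt\tau$. Hence
$$I(A;B)=H(P_A\otimes P_B)-H(P)\le(|V|+2)\sqrt\tau,$$
which gives the bound. The last claim follows because $|V|\le s$. ∎

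COROLLARY 3. *Run LMIP with exact mutual informations and $q\ge\lfloor1+2\log s\rfloor$ on an atomic feature tree of size at most $s$. Every part $C$ that it returns satisfies*
$$I(C;V\setminus C)\le2(|V|+2)\,2^{s^2}(q\delta)^{1/4}.$$
*If $\delta=0$, it returns the finest partition into mutually independent sets.*

*Proof.* We use the splitting argument of [4]. A set $X$ of size at most $q$ that meets several parts has a bipartition with mutual information at most $\delta$. After fewer than $q$ such splits, we have pieces $X_i$, each within one part, with $\sum_iH(X_i)-H(X)\le q\delta$. Subadditivity of entropy gives $J_q(C,V\setminus C)\le q\delta$, and Theorem 2 applies.

When $\delta=0$, each part is independent of its complement, so the parts are mutually independent. LMIP never merges across an independent cut, so no finer such partition exists. ∎

## 5 Conclusions

For atomic feature trees of size $s$, sets of size $\Theta(\log s)$ are necessary and sufficient to detect every dependence. With $q=\lfloor1+2\log s\rfloor$, however, the supremum of the sound thresholds lies between $2^{-O(s^2)}$ and $2^{-s^{\Omega(1/\log\log s)}}$. A polynomial loss like that in [10] requires sets of size $s^{\Omega(1)}$. Coverability therefore cannot be weakened to having a small feature tree while keeping the test efficient.

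Our lower bounds concern local independence tests and LEM, and do not exclude efficient learning by other methods. We have not closed the gap between the two bounds on the threshold, or extended Theorem 2 to longer features.
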